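\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf The Condition Numbers of Gaussian Toeplitz-like Matrices
with Random Displacement Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the condition number of a random structured matrix depends
on its displacement rank, in a model where the displacement operator is also
random. Take a real or complex Gaussian symmetric $n\times n$ matrix $A$ and
an independent Haar orthogonal or unitary matrix $Z$. Condition the pair on
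the vanishing of $ZA-AZ^T$ outside its last $m$ rows and columns, so that the
displacement rank is at most $r=2m$. For every fixed $m\ge1$ the condition
number has exact order $n^{(r+1)/(r+2)}\sqrt{\log n}$. This exponent
interpolates between $1/2$ for circulant matrices and $1$ for general ones,
and it equals $3/4$ at the displacement rank of a Toeplitz matrix. Without
symmetry, and with two independent operator matrices, the order is
$n\sqrt{\log n}$ for every fixed $m$. We also find the limiting distribution
of the singular values. In the complex case we prove a limit law for the norm
of the inverse, which is explicit for $r=2$. In the complex symmetric case
with $r=2$, two corner entries of the inverse are smaller than their column by
the factor $n^{-3/8+o(1)}$. The theorems do not cover a prescribed operator
such as the shift.
\end{abstract}

\section{Introduction}\label{sintro}

How does structure affect the condition number
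$\kappa(A)=\|A\|\,\|A^{-1}\|$ of a random $n\times n$ matrix? The question
arises in smoothed analysis \cite{SST06} and in the choice of structured random
multipliers \cite{PQ13}. Two extreme cases are classical. For Gaussian general
matrices $\kappa$ has order $n$ \cite{E88}, and for Gaussian circulant matrices
it has order $\sqrt{n\log n}$ (cf.\ \cite{M09}). Pan and Qian \cite{PQ13}
studied Toeplitz matrices, which lie in between. They bounded the inverse under
a hypothesis on its corner entries. Their tests suggested growth faster than in
the circulant case and about as fast as in the general case.

The standard scale between the two extremes is the displacement rank $r$
\cite{KKM79}, \cite{P01}. It is 0 for circulant matrices and at most 2 for
Toeplitz matrices. We find the growth of $\kappa$ along this scale for a
Gaussian matrix {\em conditioned to have displacement structure with respect to
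a random orthogonal or unitary operator} (Definition \ref{defens}). Reversing
the rows of a Toeplitz or circulant matrix makes it symmetric, so we treat both
symmetric and unrestricted matrices. For fixed even $r\ge2$, over the real and
the complex numbers, we prove that
\[
\kappa(A)\asymp
\begin{cases}
n^{(r+1)/(r+2)}\sqrt{\log n}&\text{in the symmetric ensemble},\\
n\sqrt{\log n}&\text{in the nonsymmetric ensemble}.
\end{cases}
\]
Thus in this model small displacement rank alone gains no power of $n$ over
general matrices. Combined with symmetry it gains exactly $n^{1/(r+2)}$.
Substituting $r=0$ into the first line gives the circulant order.

In the complex case the rescaled least singular value converges in
distribution. For the symmetric ensemble with $r=2$ we obtain the following
counterpart of Edelman's exponential law \cite{E88}:
\[
n^{3/2}\|A^{-1}\|^{-2}\ \Longrightarrow\
\tfrac32\,\Gamma(5/3)^{3/2}\,\xi_1\sqrt{\xi_2}.
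\]
Here $\xi_1$ and $\xi_2$ are independent gamma variables of shapes 1 and 2. For
this ensemble we also find the exponent in the corner hypothesis of
\cite{PQ13}. Our method needs the randomness of the operator, and we do not
prove these laws for Toeplitz matrices with independent entries.

The proofs rest on an explicit joint density for the singular values of the
matrix and of a bounded number of its compressions. In the complex case all
Vandermonde factors in this density cancel. In the real case they do not, but
interlacing makes their long-range effect bounded.

We know of no earlier determination of the exponent as a function of the
displacement rank. Manrique bounded the condition numbers of tall extensions of
random Toeplitz matrices \cite{M20} and studied ill conditioning in the banded
case \cite{M26}. Bogomolny and Giraud \cite{BG20} gave numerical and heuristic
evidence that matrices of small displacement rank have intermediate spectral
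statistics. The closest model is that of Moshe, Neuberger and Shapiro
\cite{MNS94}, who penalize the whole commutator of a Gaussian Hermitian matrix
with a Haar unitary matrix. We instead force all but a border of the
displacement to vanish.

Several ideas come from elsewhere. G\'erard and Grellier \cite{GG12} used the
interlacing singular values of a Hankel operator and its shift as coordinates.
Flat measures on interlacing patterns appear in \cite{B01}, and our complex
densities are continuous relatives of the processes of \cite{B07} and
\cite{BBNV18}. Our integration by parts is the method of loop equations
\cite{J98}. The value $1-\frac14$ for $r=2$ was suggested to us by a scaling
dimension in the physics of disordered Dirac fermions \cite{NTW94}, which plays
no role in the proofs.

The next section collects notation and known results. Section \ref{sens}
defines the ensembles, and Section \ref{sdens} derives the joint density.
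Section \ref{ssv} locates the singular values. In Section \ref{snorm} we
estimate the norms of the matrices and their inverses and the corner entries.
Section \ref{sfix} discusses fixed operators. The Appendix verifies
nondegeneracy.

\section{Definitions and auxiliary results}\label{sdef}

We write $\beta=1$ in the real case, $\beta=2$ in the complex case, and
$\eta=1-\beta/2$. In the real case ``unitary'' means orthogonal. $A^T$ and $A^H$
denote the transpose and the Hermitian transpose, and ``symmetric'' always means
$A^T=A$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. A
{\em Gaussian matrix in a linear space} has density proportional to
$\exp(-\beta\|A\|_F^2/2)$ on that space. A random matrix is {\em bi-invariant}
if left and right unitary multiplications preserve its law.

The constants $C$, and those implied by $O(\cdot)$, depend only on the integer
$m$ fixed below. For positive random variables, $X_n\asymp a_n$ means that both
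$X_n/a_n$ and $a_n/X_n$ are bounded in probability. The symbol $o(1)$ refers to
convergence in probability and $\Rightarrow$ to convergence in distribution. The
variable $\xi_s$ has density $t^{s-1}e^{-t}/\Gamma(s)$ on $(0,\infty)$.

For increasing lists $x$ and $y$ of positive numbers write
\[
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad R(x,y)=\prod_{i,j}|x_i-y_j|,\qquad
\pi(x)=\prod_i x_i .
\]

\begin{lemma}\label{lejac}
Up to constant factors, Lebesgue measure on square matrices and on symmetric
matrices induces the following densities of the squared singular values:
\[
J_N(x)=\Delta(x)^\beta\pi(x)^{-\eta},\qquad
J_S(x)=\begin{cases}\Delta(x),&\beta=2,\\
\Delta(x_{\rm odd})\Delta(x_{\rm even})\,\pi(x_{\rm odd})^{-1/2},&\beta=1.
\end{cases}
\]
Here $x_{\rm odd}=(x_1,x_3,\dots)$ and $x_{\rm even}=(x_2,x_4,\dots)$. For
$\beta=1$, $J_S(x)$ is proportional to
$\pi(x)^{-1/2}\sum\prod_{i<j}|\lambda_j-\lambda_i|$, the sum being over all
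choices $\lambda_j=\pm\sqrt{x_j}$.
\end{lemma}

\begin{proof}
See \cite{F10} for $J_N$ and \cite{H63} for complex $J_S$. The last expression
comes from the eigenvalue density of real symmetric matrices, and we evaluate it
as in \cite{BL15}. If $\lambda_j=\epsilon_j\sqrt{x_j}$, then
\[
\prod_{i<j}|\lambda_j-\lambda_i|
=\det\big(\epsilon_j^{\,i+j}x_j^{(i-1)/2}\big)_{i,j}.
\]
Summing over the signs removes the entries with $i+j$ odd. The determinant then
splits into $\Delta(x_{\rm odd})$ and
$\Delta(x_{\rm even})\pi(x_{\rm even})^{1/2}$.
\end{proof}

\begin{lemma}\label{leda} (See \cite{A91} and \cite[Chapter 4]{F10}.)

(a) Let $x_1<\dots<x_s$, and let $(w_i)$ have the Dirichlet distribution with
parameters $(b_i)$. The $s-1$ roots $y$ of $\sum_iw_i/(x_i-y)$ interlace $x$ and
have density
\[
{\rm const}\cdot\Delta(y)\prod_{i,j}|x_i-y_j|^{b_i-1}
\prod_{i<j}(x_j-x_i)^{1-b_i-b_j}.
\]

(b) If a complex vector ${\bf a}$ has density proportional to
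$e^{-2\|{\bf a}\|^2}$, then the eigenvalues $y$ of $\diag(x)+{\bf aa}^H$ have
density ${\rm const}\cdot e^{-2\sum(y_i-x_i)}\Delta(y)/\Delta(x)$ on
$x_1<y_1<\dots<x_s<y_s$.

Neither constant depends on $x$.
\end{lemma}

\begin{definition}\label{defler}
Let $F$ be a smooth map from a manifold with a smooth probability density to a
Euclidean space, and let $B_\epsilon$ be the ball of radius $\epsilon$ about 0.
The {\em Leray measure} $\mu$ lives on the zeros of $F$ at which $F$ is a
submersion. It is given by
\[
\int\Phi\,d\mu=\lim_{\epsilon\to0}
\E[\Phi\,;\,F\in B_\epsilon]/\vol B_\epsilon
\]
for continuous $\Phi$ with compact support in the set where $F$ is a submersion.
By Fubini's theorem one can compute $\mu$ with some variables frozen, wherever
$F$ is a submersion in the remaining ones.
\end{definition}

\section{Toeplitz-like matrices and their Gaussian ensembles}\label{sens}

Fix $m\ge1$, let $n\ge m+2$, and put $k=n-m$ and $r=2m$. Write $[M]$ for the
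leading $k\times k$ block of an $n\times n$ matrix $M$. We study two cases.

\smallskip
{\bf Case S.} The matrix $A$ is symmetric, the operator is a unitary matrix $Z$,
and $L_Z(A)=[ZA-AZ^T]$ takes values in the skew-symmetric $k\times k$ matrices.

{\bf Case N.} The matrix $A$ is arbitrary, the operator is a pair $Z=(Z_1,Z_2)$
of unitary matrices, and $L_Z(A)=[Z_1A-AZ_2]$ takes values in all $k\times k$
matrices.
\smallskip

The kernel $\mathcal H_Z$ of $L_Z$ consists of matrices of displacement rank at
most $r$. The basic example is the cyclic shift $Z_*$ by $m$ places, defined by
$(Z_*A)_{ij}=a_{i+m,j}$. In Case N we pair it with $Z_*^T$. The equation
$L_Z(A)=0$ then reads
\begin{equation}\label{eqhank}
a_{i+m,j}=a_{i,j+m},\qquad 1\le i,j\le k .
\end{equation}
If $m$ divides $n$, this says that $A$ is block Hankel with $m\times m$ blocks.
For $m=1$, reversing the rows of $A$ gives a Toeplitz matrix with the same
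singular values.

\begin{definition}\label{defens}
Let $A$ be Gaussian in the space of symmetric matrices (Case S) or of all
matrices (Case N). Let the unitary matrices of the operator be Haar distributed,
independently of each other and of $A$. The {\em Gaussian Toeplitz-like
ensemble} is the weak limit, as $\epsilon\to0$, of the law of $(Z,A)$
conditioned on $\|L_Z(A)\|_F\le\epsilon$.
\end{definition}

Regard $L_Z$ as a real linear map and put $D(Z)=\det(L_ZL_Z^*)^{1/2}$. Theorem
\ref{thdens} shows that the limit exists and has a simple description. The
operator has density proportional to $1/D(Z)$ with respect to Haar measure, and
given the operator, $A$ is Gaussian in $\mathcal H_Z$.

Our results involve three constants:
\begin{equation}\label{eqconst}
\begin{array}{c|ccc}
&\ell&\alpha&\theta=1/(2\alpha)\\ \hline
\text{Case S}&2m+1&(m+1)/(2m+1)&(r+1)/(r+2)\\
\text{Case N}&4m&1/2&1
\end{array}
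\end{equation}

\section{The joint density of the singular values}\label{sdens}

\subsection{Nested blocks and interlacing patterns}

Starting from an $n\times n$ matrix $Y$, delete the last column $m$ times and
then the last row $m$ times. This gives $Y=Y_0,Y_1,\dots,Y_{2m}=[Y]$. The
{\em level} $x^j$ is the increasing list of the squared singular values of
$Y_j$. Apart from ties, consecutive levels satisfy
\begin{equation}\label{eqint}
x_i^j<x_i^{j+1}<x_{i+1}^j\quad(j<m),\qquad
x_i^{j+1}<x_i^j<x_{i+1}^{j+1}\quad(j\ge m).
\end{equation}
We call levels $0$ and $2m$ {\em square} and level $m$ {\em middle}.

Let $A\in\mathcal H_Z$. In Case S its {\em pattern} consists of the levels of
$ZA$. In Case N it consists of the levels of $Z_1A$ and of $AZ_2$. These two
chains share both square levels, so they form a cycle with two middle levels.
In each case there are $\ell$ levels. Level 0 is the list $x_1<\dots<x_n$ of the
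squared singular values of $A$, and $x_n$ is the largest point of the pattern.

We group the points into {\em families} $z^a$ with weights $\delta_a$. In Case S
we split each square level into its odd and even parts, which are two families
of weight $1/2$. Every other level, in either case, is one family of weight 1.
Two families are adjacent, $a\sim a'$, if they lie in consecutive levels. Define
\[
\nu_a=\begin{cases}
-\eta&\text{for the square levels in Case N and their odd parts in Case S},\\
\eta-m\beta/2&\text{for the middle levels},\\
0&\text{otherwise}.
\end{cases}
\]
Direct inspection gives
\begin{equation}\label{eqsums}
2\delta_a=\sum_{a'\sim a}\delta_{a'},\qquad \sum_a\delta_a=\ell,\qquad
\sum_a\delta_a\nu_a=-\frac\beta2\,\ell(1-\alpha).
\end{equation}
On the set of positive patterns satisfying (\ref{eqint}), put
\begin{equation}\label{eqdens}
f=\exp\Big(-\frac\beta2\sum_{i=1}^nx_i\Big)
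\prod_a\pi(z^a)^{\nu_a}\Delta(z^a)^{2\eta}
\prod_{a\sim a'}R(z^a,z^{a'})^{-\eta}.
\end{equation}
Each adjacent pair is counted once, here and below. For $\beta=2$ only the
exponential factor and the power $-m$ of the middle points remain.

\subsection{Two consequences of interlacing}

By (\ref{eqsums}) the quadratic form
\[
q(u)=\sum_au_a^2-\sum_{a\sim a'}u_au_{a'}
=\frac12\sum_{a\sim a'}\delta_a\delta_{a'}
\Big(\frac{u_a}{\delta_a}-\frac{u_{a'}}{\delta_{a'}}\Big)^2
\]
is nonnegative, and its bilinear form satisfies $q(\delta,\cdot)=0$. For a
function $\phi$, let $S\phi$ be the vector with entries
$\sum_{z\in z^a}\phi(z)$. Let $c_{zz'}$ be the exponent of $|z-z'|$ in
(\ref{eqdens}). Summing over unordered pairs of distinct points gives
\begin{equation}\label{eqpair}
\sum_{\{z,z'\}}c_{zz'}\,\frac{\phi(z)\psi(z')+\psi(z)\phi(z')}2
=\eta\Big(q(S\phi,S\psi)-\sum_z\phi(z)\psi(z)\Big).
\end{equation}

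\begin{lemma}\label{leneut}
Let $V(\phi)$ be $|\phi(x_n)|$ plus the total variation of $\phi$ on $[0,x_n]$.
For every pattern and every vector $u$,
\[
S\phi=\delta\sum_{i=1}^n\phi(x_i)+O(V(\phi)),
\]
\[
q(S\phi,u)=O(V(\phi)\|u\|),\qquad q(S\phi,S\psi)=O(V(\phi)V(\psi)).
\]
\end{lemma}

\begin{proof}
By (\ref{eqint}), the number of points of $z^a$ below any threshold differs by
$O(1)$ from $\delta_a$ times the number of the $x_i$ below it. Summation by
parts gives the first estimate. The other two follow because
$q(\delta,\cdot)=0$.
\end{proof}

Consider the $i$ lowest points of a pattern. Let $d_i$ be the degree of
homogeneity of the product of their differentials and of the algebraic factors
of $f$ that involve only these points.

\begin{lemma}\label{ledeg}
If $M_i$ of the $i$ lowest points belong to middle levels, then
\[
d_i=\frac\beta2(i-mM_i),\qquad d_i\ge\frac i4,\qquad
d_i=\frac\beta2\alpha i+O(1).
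\]
Moreover, $f$ has a finite integral.
\end{lemma}

\begin{proof}
Let $u_a$ and $n_j$ count these points in family $a$ and in level $j$. By
(\ref{eqpair}),
\[
d_i=i+\eta(q(u)-i)+\sum_a\nu_au_a .
\]
Along a chain, $n_j$ decreases in steps of 0 or 1 until $j=m$ and then increases
in such steps. Hence $\sum_j(n_{j+1}-n_j)^2=n_0+n_{2m}-2n_m$. In Case N, $q(u)$
is half the sum of this quantity over the two chains, so
$q(u)=n_0+n_{2m}-M_i$. In Case S, $q(u)$ is half of this quantity, plus $1/2$
for each of $n_0,n_{2m}$ that is odd. So
$q(u)=\lceil n_0/2\rceil+\lceil n_{2m}/2\rceil-M_i$. In both cases
$\eta q(u)+\sum\nu_au_a=-m\beta M_i/2$, which proves the formula. The middle
count is the smallest in its chain, so $2mM_i\le i$. Also $n_j=i/\ell+O(1)$ for
all $j$. These facts give the two estimates.

To prove integrability, fix the order of all the points. Also fix the order by
size of the gaps between neighbors, including the gap between 0 and the lowest
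point. On such a region each $z$ and each $|z-z'|$ is comparable to the largest
gap that it spans, with constants depending on $n$. Thus the algebraic part of
$f$ is comparable to a monomial in the gaps. This monomial is integrable on
bounded parts of the region if, for every $j$, its total degree in the $j$
smallest gaps and their differentials is positive.

Those gaps form disjoint runs, and the degrees of the runs add. A run starting
at 0 has degree $d_i>0$ for some $i$. Any other run joins $s\ge2$ points, with
family counts $u$, and has degree $s-1+\eta(q(u)-s)$. For $s\ge3$ this is
positive because $q\ge0$. For $s=2$ it is positive because $c_{zz'}\ge-1/2$.
Finally, the factor $e^{-\beta x_n/2}$ ensures convergence at infinity.
\end{proof}

\subsection{The density of the pattern}

\begin{theorem}\label{thdens}
In both cases and over both fields, the limit in Definition \ref{defens} exists.
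Under it, $Z$ has density proportional to $1/D(Z)$, and given $Z$ the matrix $A$
is Gaussian in $\mathcal H_Z$. The pattern has density proportional to
(\ref{eqdens}).
\end{theorem}

\begin{proof}
Let $\mu$ be the Leray measure of $F(Z,A)=L_Z(A)$. Define an open set $\Omega$
of pairs $(Z,A)$ as follows. In Case S require $[ZA]$ to have distinct positive
singular values. In Case N require $A$ to be nonsingular and the last coordinate
vector ${\bf e}_n$ to be cyclic for both $A^HA$ and $AA^H$. We first compute
$\mu$ on $\Omega$.

{\em Step 1: one chain.} Let $Y$ be bi-invariant with given distinct positive
squared singular values $x^0$. Given the levels up to $x^j$, the matrix $Y_j$ is
still bi-invariant. Deleting a column compresses $Y_j^HY_j$ to a hyperplane that
is uniformly distributed relative to its eigenvectors. So Lemma \ref{leda}(a)
applies with all parameters equal to $\beta/2$. Deleting a row from a
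$(k+h)\times k$ matrix compresses $Y_jY_j^H$. The same lemma applies, with the
additional point 0 and parameter $h\beta/2$. That point contributes the factor
$\pi(x^{j+1})^{h\beta/2-1}\pi(x^j)^{1-(h+1)\beta/2}$. These factors telescope,
and the conditional density of $x^1,\dots,x^{2m}$ is a constant multiple of
\begin{multline*}
K=\Delta(x^0)^{1-\beta}\,\Delta(x^{2m})\,\pi(x^m)^{\eta-m\beta/2}\,
\pi(x^{2m})^{-\eta}\\
\times\prod_{0<j<2m}\Delta(x^j)^{2\eta}\prod_{0\le j<2m}R(x^j,x^{j+1})^{-\eta}.
\end{multline*}

{\em Step 2: Case S.} Before conditioning, $Y=ZA$ is bi-invariant, because
$PZAQ=(PZ\bar Q)(Q^TAQ)$ for unitary $P$ and $Q$. Put $X=[Y]$. Replace $Z$ by
$\diag(U,I_m)Z$, where $U$ is an independent Haar $k\times k$ matrix. This
preserves the law of $(Z,A)$ and the levels of $Y$, and now $F=UX-(UX)^T$.
Freeze all variables except $U$. By a unitary congruence and the invariance of
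Haar measure, we may assume that $X=\diag(\sqrt{y_i})$ with $y=x^{2m}$.

If $UX$ is symmetric, then $UX^2U^H=X^2$, and so $U$ is diagonal. Conversely,
every diagonal unitary $U$ is a zero of $F$. At such a zero write
$UX=\diag(\lambda_i)$, and vary $U$ to $e^{\Xi}U$ with $\Xi^H=-\Xi$. To first
order,
\[
F_{ij}=\Xi_{ij}\lambda_j+\bar\Xi_{ij}\lambda_i\qquad(i<j).
\]
The Jacobian in the entries $\Xi_{ij}$ is $\Delta(y)$ for $\beta=2$ and
$\prod_{i<j}|\lambda_i+\lambda_j|$ for $\beta=1$. It is nonzero, so $F$ is a
submersion there. Integrate its reciprocal over the diagonal matrices $U$. Since
$|\lambda_i+\lambda_j|\,|\lambda_i-\lambda_j|=|y_i-y_j|$ in the real case, Lemma
\ref{lejac} shows that the result is a constant multiple of $J_S(y)/J_N(y)$ over
both fields.

Thus the image of $\mu|_\Omega$ under the map to $A$ and its pattern is the
unconditioned law weighted by this ratio. The pattern has density proportional
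to
\[
e^{-\beta\sum x_i/2}J_S(x^0)\,K\,J_S(x^{2m})/J_N(x^{2m}),
\]
which is (\ref{eqdens}).

{\em Step 3: Case N.} Write $A=P\Sigma Q$ with independent Haar matrices $P$
and $Q$. Then $Y=Z_1A=P'\Sigma Q$ and $Y'=AZ_2=P\Sigma Q'$, where $P,P',Q,Q'$
are independent Haar matrices. Freeze $\Sigma$.

We claim that on $\Omega$ the maps $(P',Q)\mapsto[Y]$ and $(P,Q')\mapsto[Y']$
are submersions. Suppose that a matrix $\Xi$, supported in the leading block, is
orthogonal to all variations of $Y$. Then $Y\Xi^H$ and $\Xi^HY$ are Hermitian,
whence $Y^HY\Xi^H=\Xi^HYY^H$. So the range of $\Xi^H$ is invariant under $Y^HY$,
and the range of $\Xi$ is invariant under $YY^H$. Both ranges are orthogonal to
${\bf e}_n$. Since $Y^HY=A^HA$, cyclicity gives $\Xi=0$. For $Y'$ use
$Y'Y'^H=AA^H$ instead.

Given $\Sigma$, the blocks $[Y]$ and $[Y']$ are therefore independent with a
common density $g$. By the coarea formula, the Leray measure of $[Y]-[Y']$ is
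$g(X)^2dX$ times the product of the two conditional laws given $[Y]=X$ and
$[Y']=X$. By bi-invariance, $g(X)$ is a constant multiple of the density of
$x^{2m}$ divided by $J_N(x^{2m})$. Hence the pattern has density proportional to
\[
e^{-\beta\sum x_i/2}J_N(x^0)\,K\,K'/J_N(x^{2m}),
\]
where $K$ and $K'$ belong to the two chains. This is again (\ref{eqdens}).

{\em Step 4: the limit.} By Lemma \ref{ledeg}, $\mu|_\Omega$ is finite. Let
$\mu_1$ be the restriction of $\mu$ to $\{D(Z)>0\}$. Freezing $Z$ shows that
under $\mu_1$ the operator has density $c/D(Z)$, where $c/D(Z)$ is the Gaussian
density of $L_Z(A)$ at 0, and that $A$ is Gaussian in $\mathcal H_Z$. By Lemma
\ref{leapp}, $D(Z)>0$ almost everywhere and $\mu_1$ is carried by $\Omega$.
Therefore $\mu_1$ is finite and nonzero.

A centered Gaussian density is largest at 0, so
$\Prob(F\in B_\epsilon\mid Z)/\vol B_\epsilon\le c/D(Z)$. Dominated convergence
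now gives
\[
\E[\Phi\,;\,F\in B_\epsilon]/\vol B_\epsilon\to\int\Phi\,d\mu_1
\]
for every bounded continuous $\Phi$. Hence $\mu=\mu_1=\mu|_\Omega$, and the
ensemble is this measure normalized.
\end{proof}

From now on all probabilities refer to the ensemble. Statements apply to both
cases and both fields unless we restrict them.

\section{The distribution of the singular values}\label{ssv}

For a smooth function $v$ with $v(0)=0$, let
$\partial_v=\sum_zv(z)\,\partial/\partial z$ and
\[
W_v=\sum_z\Big(v'(z)+\nu_z\frac{v(z)}z\Big)
+\sum_{\{z,z'\}}c_{zz'}\frac{v(z)-v(z')}{z-z'}-\frac\beta2\sum_{i=1}^nv(x_i),
\]
where $\nu_z=\nu_a$ for $z$ in family $a$.

\begin{lemma}\label{leibp}
Let $v(z)=tz/(t+z)$ with $t>0$, or $v(z)=z^j$ with an integer $j\ge1$. Then
$\E W_v=0$ and $\E W_v^2=-\E\,\partial_vW_v$.
\end{lemma}

\begin{proof}
First let $v$ have compact support in $[0,\infty)$. For small $\epsilon$, the
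map $z\mapsto z+\epsilon v(z)$ is an increasing diffeomorphism of $(0,\infty)$.
Applied to all points at once, it preserves (\ref{eqint}). Change variables in
$\int\Psi f$ and differentiate at $\epsilon=0$. This gives
$\E[\Psi W_v+\partial_v\Psi]=0$ for smooth $\Psi$ that grows at most
polynomially together with its gradient. For the stated $v$, apply this to
smooth cutoffs of $v$ and pass to the limit, using that $x_n$ has all moments.
Take $\Psi=1$ and $\Psi=W_v$.
\end{proof}

Define
\[
G(t)=\sum_{i=1}^n\frac t{t+x_i},\qquad
g_0(t)=\E\frac t{t+\ell\xi_\alpha}
=t\int_0^\infty e^{-ts}(1+\ell s)^{-\alpha}ds .
\]
The function $g_0$ lies between two constant multiples of $\min(1,t^\alpha)$,
and $g_0(t)\sim\Gamma(1-\alpha)(t/\ell)^\alpha$ as $t\to0$.

\begin{theorem}\label{thloc}
For all $t>0$,
\[
|\E G(t)-ng_0(t)|\le C,\qquad \E\,|G(t)-ng_0(t)|^2\le C(1+ng_0(t)).
\]
\end{theorem}

\begin{proof}
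Let $g(z)=t/(t+z)$ and $v=zg=t(1-g)$. Then $v'=g^2$, and the divided difference
of $v$ is $g(z)g(z')$. By (\ref{eqpair}),
\begin{equation}\label{eqW}
W_v=\frac\beta2\sum_zg(z)^2+\sum_z\nu_zg(z)+\eta\,q(Sg)-\frac\beta2t(n-G).
\end{equation}
Apply Lemma \ref{leneut}, equations (\ref{eqsums}), and the identity
$\sum_ig(x_i)^2=G-tG'$. We obtain
\[
H(t):=(\ell\alpha+t)G(t)-\ell tG'(t)-nt=\frac2\beta W_v+O(1).
\]
Since $0\le G\le n$, we can integrate this differential equation from infinity:
\[
G(t)=\frac1\ell\int_t^\infty\Big(\frac tu\Big)^\alpha e^{(t-u)/\ell}
\,(nu+H(u))\,\frac{du}u .
\]
The substitution $u=t(1+\ell s)$ shows that the term $nu$ contributes
$ng_0(t)$. By Lemma \ref{leibp}, $|\E H(u)|\le C$. This proves the first
estimate.

Next apply $\partial_v$ to (\ref{eqW}), noting that $vg'=-g^2(1-g)$. By Lemma
\ref{leneut}, the first two terms contribute $O(1+G)$ and the third contributes
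$O(1)$. The last contributes at most
$\sum_ix_ig(x_i)^3\le\min(tG,\sum_ix_i)$ in absolute value. Also
$\E\sum_ix_i=\dim\mathcal H_Z\le Cn$. Use the bound $tG$ for $t\le1$ and the
bound $\sum_ix_i$ for $t>1$. Lemma \ref{leibp} then gives
$\E H(t)^2\le C(1+ng_0(t))$. Consequently, for $u\ge t$,
\[
(\E H(u)^2)^{1/2}\le C(u/t)^{\alpha/2}(1+ng_0(t))^{1/2}.
\]
Minkowski's inequality in the integral for $G$ proves the second estimate.
\end{proof}

\begin{corollary}\label{cosv}
(a) The empirical distribution of $x_1,\dots,x_n$ converges weakly in
probability to the law of $\ell\xi_\alpha$.

(b) If $t\to0$ and $nt^\alpha\to\infty$, then
\[
\#\{i:x_i\le t\}=(1+o(1))\,n(t/\ell)^\alpha/\Gamma(1+\alpha).
\]

(c) If $j\to\infty$ and $j/n\to0$, then
$x_j=(1+o(1))\,\ell\,(\Gamma(1+\alpha)j/n)^{1/\alpha}$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thloc} and the continuity theorem for
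Stieltjes transforms. For (b), place the mass
$\Gamma(1+\alpha)(\ell/t)^\alpha/n$ at each point $x_i/t$. For every $u>0$, the
integral of $u/(u+s)$ against this measure converges in probability to
\[
\Gamma(1+\alpha)\Gamma(1-\alpha)u^\alpha=\int_0^\infty\frac u{u+s}\,d(s^\alpha).
\]
The same continuity theorem gives vague convergence to $d(s^\alpha)$, and hence
(b). Part (c) follows by inverting (b).
\end{proof}

\section{The norms of Gaussian Toeplitz-like matrices and of their inverses}
\label{snorm}

\subsection{The norm of the matrix}

\begin{theorem}\label{thnorm}
With probability tending to one, $C^{-1}\log n\le\|A\|^2\le C\log n$.
\end{theorem}

\begin{proof}
Put $P_j=\sum_ix_i^j$ and take $v=z^j$. Its divided difference is
$\sum_{i=0}^{j-1}z^iz'^{\,j-1-i}$. By (\ref{eqsums}), (\ref{eqpair}) and Lemma
\ref{leneut},
\[
\frac2\beta W_v=\ell(j-1+\alpha)P_{j-1}-P_j+O(jx_n^{j-1}),\qquad
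|\partial_vW_v|\le Cj^2(P_{2j-2}+P_{2j-1}).
\]
Since $x_n^{j-1}\le P_{j-1}$ and $\E W_v=0$, we have $\E P_j\le Cj\,\E P_{j-1}$.
Thus $\E P_j\le nC^jj!$ and $\E e^{x_n/(2C)}\le2n$, which proves the upper
bound.

These moment bounds and the second identity of Lemma \ref{leibp} show that
$P_j-\ell(j-1+\alpha)P_{j-1}$ has $L^2$ norm at most $\sqrt n\,C^jj!$. By
induction,
\[
\Big\|P_j-n\prod_{i=1}^j\ell(i-1+\alpha)\Big\|_{L^2}\le\sqrt n\,C_1^jj!
\]
for a constant $C_1>1$. The product is at least $j!$. Choose
$j=\lfloor\log n/(4\log C_1)\rfloor$. Then $nx_n^j\ge P_j\ge nj!/2$ with
probability tending to one, which proves the lower bound.
\end{proof}

\subsection{The norm of the inverse and the condition number}

Theorem \ref{thloc} does not exclude a bounded number of exceptionally small
singular values. The next lemma does.

\begin{lemma}\label{legap}
Let $0<u\le1$ and $\lambda\ge1$. The probability that the pattern has a point
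below $u/(2\lambda)$ and no point in $[u/(2\lambda),u]$ is at most
$C\lambda^{-1/4}$.
\end{lemma}

\begin{proof}
On this event multiply all points below $u$ by $\lambda$. This map is injective
and preserves (\ref{eqint}). Suppose that it moves $i\ge1$ points. The Jacobian
and the factors of $f$ involving only these points contribute
$\lambda^{d_i}\ge\lambda^{i/4}$. The exponential factor is multiplied by at
least $e^{-i}$.

For a moved point $z$ in family $a$, put
\[
\phi(s)={\bf 1}_{s>u}\log\frac{s-\lambda z}{s-z}.
\]
The logarithm of its interaction with the unmoved points changes by
$2\eta\,q(S\phi,{\bf e}_a)$, where ${\bf e}_a$ is the coordinate vector of its
family. On $(u,\infty)$ the function $\phi$ is monotone and $|\phi|\le\log2$.
By Lemma \ref{leneut} the change is $O(1)$.

Thus the map multiplies the measure by at least $(e^{-C}\lambda^{1/4})^i$. If
$e^{-C}\lambda^{1/4}\ge1$, the lemma follows because the image has probability
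at most 1. Otherwise the claimed bound is trivial.
\end{proof}

\begin{theorem}\label{thmain}
Fix $m\ge1$ and $r=2m$. In the real or complex ensemble of Definition
\ref{defens},
\[
\|A^{-1}\|\asymp n^\theta,\qquad \kappa(A)\asymp n^\theta\sqrt{\log n},
\]
where $\theta=(r+1)/(r+2)$ in Case S and $\theta=1$ in Case N.
\end{theorem}

\begin{proof}
By Theorem \ref{thnorm} it suffices to show that $x_1\asymp t_0$, where
$t_0=n^{-1/\alpha}$.

If $x_1>Kt$, then $G(t)\le2G(Kt)/K$. Since $g_0(Kt)\le CK^\alpha g_0(t)$ for
$K\ge1$, and $\alpha<1$, we can fix $K$ so that $8g_0(Kt)<Kg_0(t)$ for all $t$.
Then $x_1>Kt$ forces $G(t)<ng_0(t)/2$ or $G(Kt)>2ng_0(Kt)$. By Theorem
\ref{thloc} and Chebyshev's inequality,
\[
\Prob(x_1>Kt)\le C(t_0/t)^\alpha\qquad\text{for }t_0\le t\le1 .
\]
Hence $x_1/t_0$ is bounded in probability.

Conversely, Theorem \ref{thloc} and interlacing show that the expected number of
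pattern points below $t_0$ is at most $C$. Let $M$ be a positive integer, and
put $\lambda=M^8$ and $u_j=(2\lambda)^{-j}t_0$. Suppose that $x_1<u_{M+1}$ and
that at most $M$ points lie below $t_0$. Then, almost surely, one of the
intervals $[u_{j+1},u_j]$ with $0\le j\le M$ is empty and has a point below it.
By Markov's inequality and Lemma \ref{legap},
\[
\Prob(x_1<u_{M+1})\le C/M+C(M+1)\lambda^{-1/4}=O(1/M).
\]
Hence $t_0/x_1$ is bounded in probability.
\end{proof}

\subsection{The limit law for the inverse in the complex case}

\begin{theorem}\label{thlim}
Let $\beta=2$ and fix $m\ge1$. In both cases $n^{2\theta}\|A^{-1}\|^{-2}$
converges in distribution to a positive finite random variable. For $m=1$ the
limit is
\[
\tfrac32\,\Gamma(5/3)^{3/2}\,\xi_1\sqrt{\xi_2}\quad\text{in Case S},\qquad
\tfrac\pi2\,\xi_1\sqrt{\xi_1'\xi_2}\quad\text{in Case N},
\]
where $\xi_1,\xi_1',\xi_2$ are independent gamma variables of shapes $1,1,2$.
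\end{theorem}

\begin{proof}
List all points of the pattern as $z_1<z_2<\cdots$. Put $J=\lfloor\log n\rfloor$
and $I=\ell J$. By interlacing and Corollary \ref{cosv}(c),
\begin{equation}\label{eqzI}
z_{I+1}=(1+o(1))\,\ell\,(\Gamma(1+\alpha)J/n)^{1/\alpha}.
\end{equation}
Condition on the points $z_i$ with $i>I$ and on their levels. The lower points
change the exponential factor in (\ref{eqdens}) by the factor
$e^{O(Iz_{I+1})}=1+o(1)$. We may drop it at a cost $o(1)$ in total variation.

Let $u_i$ be the vector counting $z_1,\dots,z_i$ by level. In the variables
$\rho_i=z_i/z_{i+1}$, the conditional law is now proportional to
$\prod_{i\le I}\rho_i^{d_i-1}d\rho_i$, summed over the paths $u_1,\dots,u_I$
allowed by (\ref{eqint}) and having the given endpoint. So a path has
probability proportional to $\prod_i1/d_i$. Given the path,
$\rho_i=\exp(-E_i/d_i)$ with independent standard exponential variables $E_i$.

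Every allowed $u_i$ has entries $i/\ell+O(1)$. Hence the number of states at
each step is bounded, and there is a constant $s_0$ such that every allowed
$u_{i+s_0}$ dominates every allowed $u_i$. The allowed states are the order
ideals of the partial order (\ref{eqint}), so any two such states are joined by
a path. Since $i/4\le d_i\le i$, the entries of each $s_0$-step transfer matrix
are within a constant factor of one another.

Read backwards, the path is therefore a Markov chain whose transition
probabilities do not depend on $I$ and whose $s_0$-step transition probabilities
are bounded below. By Doeblin's coupling argument, the law of each fixed initial
segment converges as $I\to\infty$, to a limit independent of the endpoint.

We have $x_1=z_h$, where $h=O(1)$ is determined by an initial segment, and
\[
\log\frac{I^{1/\alpha}x_1}{z_{I+1}}
=\frac{\log I}\alpha-\sum_{i=h}^I\frac{E_i}{d_i}.
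\]
By Lemma \ref{ledeg}, $1/d_i=1/(\alpha i)+O(i^{-2})$ on every path. The part of
the sum with $i>i_0$ thus differs from $\alpha^{-1}\log(I/i_0)$ by
$O(i_0^{-1/2})$ in $L^2$. Consequently the displayed quantity converges in
distribution to a finite variable. With (\ref{eqzI}) this proves the first
assertion.

Now let $m=1$. Reading upwards, the pattern repeats one block: two points of the
square levels, followed by $\ell-2$ middle points. On every path the degrees in
the $j$th block are $2j-1$ once and then $2j$ repeated $\ell-1$ times. All paths
are equally likely, and $h$ equals 1 or 2 with equal probability. For imaginary
$s$ we get
\begin{align*}
\E\Big(\frac{x_1}{z_{I+1}}\Big)^s
&=\Big(1+\frac s2\Big)\prod_{j=1}^J\frac{2j-1}{2j-1+s}
\Big(\frac{2j}{2j+s}\Big)^{\ell-1}\\
&\sim J^{-\ell s/2}\,2^{-s}\,\Gamma(1+s)\,\Gamma(2+s/2)\,
\Gamma(1+s/2)^{\ell-3},
\end{align*}
by the duplication formula. Here $\ell/2=1/\alpha$, and $\ell$ is 3 or 4. Since
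$\E\,\xi_b^s=\Gamma(b+s)/\Gamma(b)$, equation (\ref{eqzI}) gives the stated
limits.
\end{proof}

\subsection{Two corner entries of the inverse}

Consider Case S with $m=1$. Put
\[
{\bf p}=A^{-1}{\bf e}_n,\qquad p_n={\bf p}^T{\bf e}_n,\qquad
p_*={\bf p}^TZ^H{\bf e}_n .
\]
If $Z$ is the shift and $T$ is the Toeplitz matrix obtained by reversing the
rows of $A$, then ${\bf p}$ is the first column of $T^{-1}$, and $p_*$ and $p_n$
are its first and last entries. The corner hypothesis of \cite{PQ13} requires
$|p_n|/\|{\bf p}\|$ not to be too small.

\begin{theorem}\label{thcorner}
In the complex ensemble of Case S with $m=1$, both $|p_n|/\|{\bf p}\|$ and
$|p_*|/\|{\bf p}\|$ equal $n^{-3/8+o(1)}$.
\end{theorem}

\begin{proof}
Let $y$ and $w$ be levels 1 and 2, and let $\tilde w$ list the squared singular
values of $[A]$. By symmetry, $\|{\bf p}\|^2=((A^HA)^{-1})_{nn}$ and
$p_*=((ZA)^{-1})_{nn}$. Cramer's rule gives
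\[
\frac{|p_*|^2}{\|{\bf p}\|^2}=\prod_{i=1}^{n-1}\frac{w_i}{y_i},\qquad
\frac{|p_n|^2}{\|{\bf p}\|^2}=\prod_{i=1}^{n-1}\frac{\tilde w_i}{y_i}.
\]
By Theorem \ref{thdens}, given $y$ the $w_i$ are independent and uniform on
$(y_{i-1},y_i)$, where $y_0=0$.

For an unconditioned Gaussian symmetric matrix, Lemmas \ref{lejac} and
\ref{leda}(b) give $(\tilde w,y)$ a density proportional to
$\exp(\sum\tilde w_i-2\sum y_i)$ on $y_{i-1}<\tilde w_i<y_i$. By Step 2 in the
proof of Theorem \ref{thdens}, conditioning weights the law of $A$ by the
average of $1/\Delta(w)$ over $Z$, which depends only on $y$. So in the
ensemble, given $y$, the $\tilde w_i$ are independent with densities
proportional to $e^{\tilde w_i}$ on $(y_{i-1},y_i)$.

Put $\lambda_i=\log(y_i/y_{i-1})$ for $i\ge2$. By interlacing, Corollary
\ref{cosv}, and Theorems \ref{thnorm} and \ref{thmain}, we have
$\log y_1=-(\frac32+o(1))\log n$ and $\log y_{n-1}=o(\log n)$. Hence
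$\sum\lambda_i=(\frac32+o(1))\log n$.

Fix a small $\tau>0$, and call an index $i\ge2$ good if $\lambda_i\le2\tau$ and
$y_i\le1$. We claim that the other indices contribute $o(\log n)$ to this sum.
If $\lambda_i>2\tau$, then for at least half of the numbers $s$ between
$\log y_{i-1}$ and $\log y_i$, the interval $(e^s,e^{s+\tau})$ contains no point
of $y$. By Corollary \ref{cosv}(b), the probability that this interval is empty
tends to 0 uniformly for $n^{-3/2}\log n\le e^s\le1/\log n$. The rest of the
range of $s$ has length $o(\log n)$. So these indices contribute $o(\log n)$.
The remaining bad indices contribute at most $2\tau+\max(0,\log x_n)$, which
proves the claim.

For a good index, the conditional density of $\log(w_i/y_i)$ on
$(-\lambda_i,0)$ is constant up to the factor $e^{4\tau}$, and the same holds
for $\tilde w_i$. The conditional mean is $-(\frac12+O(\tau))\lambda_i$, and the
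variance is at most $2\tau\lambda_i$. Each bad index contributes at most
$\lambda_i$ in absolute value, and the term $i=1$ is bounded in probability. By
Chebyshev's inequality, the logarithm of either product is
$-(\frac34+O(\tau)+o(1))\log n$. Let $\tau\to0$ and take square roots.
\end{proof}

\section{Fixed operators and the Toeplitz case}\label{sfix}

Given its operator, our matrix is an ordinary Gaussian element of the linear
space $\mathcal H_Z$. Theorem \ref{thmain} and Fubini's theorem therefore supply
deterministic sequences of operators whose Gaussian matrices have condition
number $n^{\theta+o(1)}$. In particular, no bound valid for all real orthogonal
operators can have an exponent below $(r+1)/(r+2)$ in Case S, or below 1 in
Case N.

We have proved nothing about any prescribed operator. The law $1/D(Z)$ differs
from Haar measure, and it gives the shift probability zero. The exponent cannot
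be $\theta$ for every operator, because for $m=1$ the shift produces the same
Hankel matrices in Cases S and N. Moreover, a Gaussian Hankel matrix in our
sense has variances inversely proportional to the lengths of its antidiagonals,
whereas the variances in \cite{PQ13} are equal. Since Hankel matrices are
symmetric, we expect the exponents $3/4$ and $3/8$ of Case S for the matrices of
\cite{PQ13}. This paper does not prove that expectation.

\appendix
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Nondegeneracy of the ensembles}

\begin{lemma}\label{leapp}
For Haar almost every operator $Z$, the map $L_Z$ is onto, and almost every
$A\in\mathcal H_Z$ satisfies $(Z,A)\in\Omega$, where $\Omega$ is the set in the
proof of Theorem \ref{thdens}.
\end{lemma}

\begin{proof}
Both properties depend on the operator only through the first $k$ rows of $Z$,
or through the first $k$ rows of $Z_1$ and the first $k$ columns of $Z_2$. Since
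$k<n$, these frames range over a connected real analytic manifold, over both
fields. An analytic function on such a manifold that is nonzero at one point is
nonzero almost everywhere.

For the shift, the equations $a_{i+m,j}-a_{i,j+m}=b_{ij}$ prescribe consecutive
differences along disjoint chains of entries, so they are always solvable. If
$(b_{ij})$ is skew-symmetric and $A$ is a solution, then $(A+A^T)/2$ is a
solution too. Hence the polynomial $D(Z)^2$ is nonzero at the shift, which
proves the first assertion.

The set $\Omega$ is defined by the nonvanishing of a real polynomial $Q(Z,A)$,
homogeneous in $A$. In Case S take the product of the determinant and the
discriminant of $[ZA]^H[ZA]$. In Case N take the squared modulus of the product
of $\det A$ and the two Krylov determinants of ${\bf e}_n$. Let
$\Pi_Z=I-L_Z^*(L_ZL_Z^*)^{-1}L_Z$ be the orthogonal projection onto
$\mathcal H_Z$. Then $Q(Z,D(Z)^2\Pi_ZB)$ is a polynomial in the frames and the
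matrix $B$. It suffices to find one point where it is nonzero.

Take the shift and $B=(1/(i+j))_{i,j=1}^n$, which satisfies (\ref{eqhank}). Both
$B$ and $[Z_*B]=(1/(i+j+m))_{i,j=1}^k$ are symmetric, strictly totally positive
Cauchy matrices. Such matrices have simple positive eigenvalues, and their
eigenvectors have nonzero last coordinates \cite{GK02}. So this pair lies in
$\Omega$ in both cases.
\end{proof}

\begin{thebibliography}{BBNV18}

\bibitem[A91]{A91}
G. W. Anderson, A Short Proof of Selberg's Generalized Beta Formula,
{\em Forum Math.}, {\bf 3}, 415--417, 1991.

\bibitem[B01]{B01}
Yu. Baryshnikov, GUEs and Queues,
{\em Probab. Theory Related Fields}, {\bf 119}, 256--274, 2001.

\bibitem[B07]{B07}
A. Borodin, Periodic Schur Process and Cylindric Partitions,
{\em Duke Math. J.}, {\bf 140}, 391--468, 2007.

\bibitem[BBNV18]{BBNV18}
D. Betea, J. Bouttier, P. Nejjar, M. Vuleti\'c, The Free Boundary Schur Process
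and Applications I, {\em Ann. Henri Poincar\'e}, {\bf 19}, 3663--3742, 2018.

\bibitem[BG20]{BG20}
E. Bogomolny, O. Giraud, Statistical Properties of Structured Random Matrices,
arXiv:2012.14322, 2020.

\bibitem[BL15]{BL15}
F. Bornemann, M. La Croix, The Singular Values of the GOE,
{\em Random Matrices Theory Appl.}, {\bf 4}, 1550009, 2015.

\bibitem[E88]{E88}
A. Edelman, Eigenvalues and Condition Numbers of Random Matrices,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 9}, 543--560, 1988.

\bibitem[F10]{F10}
P. J. Forrester, {\em Log-Gases and Random Matrices},
Princeton University Press, 2010.

\bibitem[GG12]{GG12}
P. G\'erard, S. Grellier, Invariant Tori for the Cubic Szeg\H{o} Equation,
{\em Invent. Math.}, {\bf 187}, 707--754, 2012.

\bibitem[GK02]{GK02}
F. R. Gantmacher, M. G. Krein, {\em Oscillation Matrices and Kernels and Small
Vibrations of Mechanical Systems}, AMS Chelsea, 2002.

\bibitem[H63]{H63}
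L. K. Hua, {\em Harmonic Analysis of Functions of Several Complex Variables in
the Classical Domains}, AMS, 1963.

\bibitem[J98]{J98}
K. Johansson, On Fluctuations of Eigenvalues of Random Hermitian Matrices,
{\em Duke Math. J.}, {\bf 91}, 151--204, 1998.

\bibitem[KKM79]{KKM79}
T. Kailath, S.-Y. Kung, M. Morf, Displacement Ranks of Matrices and Linear
Equations, {\em J. Math. Anal. Appl.}, {\bf 68}, 395--407, 1979.

\bibitem[M09]{M09}
M. W. Meckes, Some Results on Random Circulant Matrices,
{\em IMS Collections}, {\bf 5}, 213--223, 2009.

\bibitem[M20]{M20}
P. Manrique-Mir\'on, Random Toeplitz Matrices: The Condition Number under High
Stochastic Dependence, arXiv:2005.09775, 2020.

\bibitem[M26]{M26}
P. Manrique, The Condition Number of a Random Banded Toeplitz Matrix Is
Typically Large, arXiv:2602.12581, 2026.

\bibitem[MNS94]{MNS94}
M. Moshe, H. Neuberger, B. Shapiro, Generalized Ensemble of Random Matrices,
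{\em Phys. Rev. Lett.}, {\bf 73}, 1497--1500, 1994.

\bibitem[NTW94]{NTW94}
A. A. Nersesyan, A. M. Tsvelik, F. Wenger, Disorder Effects in Two-Dimensional
$d$-Wave Superconductors, {\em Phys. Rev. Lett.}, {\bf 72}, 2628--2631, 1994.

\bibitem[P01]{P01}
V. Y. Pan, {\em Structured Matrices and Polynomials: Unified Superfast
Algorithms}, Birkh\"auser/Springer, 2001.

\bibitem[PQ13]{PQ13}
V. Y. Pan, G. Qian, Estimating the Norms of Random Circulant and Toeplitz
Matrices and Their Inverses, arXiv:1311.3730, 2013.

\bibitem[SST06]{SST06}
A. Sankar, D. Spielman, S.-H. Teng, Smoothed Analysis of the Condition Numbers
and Growth Factors of Matrices, {\em SIAM J. Matrix Anal. Appl.}, {\bf 28},
446--476, 2006.

\end{thebibliography}
\end{document}
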